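# Learning the Offset with Gaussian Reproducing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression is often run with an unregularized offset. For the Gaussian kernel this is justified by the absence of constants from the reproducing kernel Hilbert space, which also gives the target function a well-defined true offset. In this paper we determine how fast that offset can be learned from $N$ noisy observations. We find the minimax rate on every compact semialgebraic input space on which the offset is identifiable. The rate is always logarithmic, although prediction is nearly parametric, and it is governed by the complex Zariski closure of the input space at distance $\sqrt{\log N/\log\log N}$ from the data. When this closure has dimension $k$ and is regular at infinity, the minimax squared error over a ball of radius $B$ is asymptotic to $B^2\Theta^{-1}(2\pi\log\log N/\log N)^{k/2}$, where $\Theta$ is the volume of its real asymptotic cone in the unit ball. Kernel ridge regression attains both the rate and the constant.

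**Keywords:** Offset; Gaussian kernel; centered reproducing kernels; algebraic sets; sharp minimax constant.

## 1 Introduction

Many kernel algorithms return a function in a reproducing kernel Hilbert space plus an unpenalized constant. Let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. For a kernel $K$ with Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, kernel ridge regression (KRR) with offset is

$$(f_{D,\lambda},b_{D,\lambda})=\arg\min_{f\in\mathcal H_K,\ b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f(x_i)+b-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Wang, Guo and Wu [19] proved minimax optimal rates for the sum $f_{D,\lambda}+b_{D,\lambda}$. They rewrite this sum with a centered kernel and a second offset, the sample mean of the responses, which converges at rate $N^{-1/2}$. The original offset $b_{D,\lambda}$ then drops out of their analysis. Recent work on larger unpenalized components [1, 18] also concentrates on prediction.

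The example given in [19] for the benefit of an offset is the Gaussian kernel, whose space contains no nonzero constant. In that situation a decomposition $f_\rho=f+b_\rho$ with $f\in\mathcal H_K$ is unique. Does $b_{D,\lambda}$ find $b_\rho$, how fast, and can any estimator do better?

The closest earlier results are qualitative or noiseless. On sets with nonempty interior, constants and polynomials were excluded from the Gaussian space in [16, 13], and from other spaces of analytic functions in [17, 6, 11]. Dette and Zhigljavsky [6] related this exclusion to the estimation of a constant mean. Refining an expansion of Xu and Stein [20], they computed the variance of the best linear estimator from exact derivatives at one point of the real line. We know of no minimax rate for noisy samples, even on an interval, and of no rate on curved input spaces.

Our main tool is the least norm needed to approximate the constant one on $X$. The reduction of a linear functional to such a modulus is classical [7], and our work lies in computing it. We use Sadullaev's polynomial inequality [15] for lower bounds. For upper bounds we use Hörmander's $\bar\partial$ estimate [10], in the way familiar from interpolation in Fock spaces [14].

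This paper makes two contributions. (i) We determine the minimax rate for the offset on every compact semialgebraic set on which it is identifiable, and show that (1) attains it. (ii) We find the exact constant for a class that includes all such sets with interior and patches of generic unbounded complete intersections.

Section 2 states the main results. Section 3 describes Gaussian kernels on algebraic sets, and Section 4 collects preliminary lemmas. The rate is proved in Section 5 and the constant in Section 6. Section 7 discusses what remains open.

## 2 The offset of kernel ridge regression

Throughout, $K(x,u)=e^{-|x-u|^2/2}$ and $K_x=K(x,\cdot)$. Other bandwidths are covered by rescaling $X$. The input space $X\subset\mathbb R^d$ is nonempty, compact and semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. Writing $\mathbb B(x,t)$ for a closed ball, we assume that for some $c_0,a>0$,

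$$\rho_X(\mathbb B(x,t))\ge c_0t^a,\qquad x\in X,\ 0<t\le1.\tag{2}$$

This holds, for example, for a density bounded below on a cube or on a smooth compact manifold with boundary. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathbb K=[K(x_i,x_j)]$, $A=\mathbb K+N\lambda I_N$, $\mathbf 1=(1,\dots,1)^\top$ and $\|f\|_{\mathbf x}^2=\frac1N\sum_i|f(x_i)|^2$. For fixed $b$, the minimum in (1) equals $\lambda(\mathbf y-b\mathbf 1)^\top A^{-1}(\mathbf y-b\mathbf 1)$. Hence $b_{D,\lambda}=\mathbf w^\top\mathbf y$, where

$$\mathbf w=\frac{A^{-1}\mathbf 1}{\Phi},\qquad \Phi=\mathbf 1^\top A^{-1}\mathbf 1=\min_{f\in\mathcal H_K}\big\{\|f\|_K^2+\lambda^{-1}\|f-1\|_{\mathbf x}^2\big\}.\tag{3}$$

Let $V\subset\mathbb C^d$ be the Zariski closure of $X$, the set of common complex zeros of all polynomials vanishing on $X$. For $x\in\mathbb R^d$ put $\delta(x)=\operatorname{dist}(x,V)$, and define

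$$v(R,t)=\operatorname{vol}\{x\in\mathbb R^d:\ |x|\le R,\ \delta(x)\le t\}.$$

**Proposition 2.1.** *There are a rational $\nu\ge0$, an integer $\ell\ge0$ and $t_0\ge1$ such that $\omega(R)=R^\nu(\log R)^\ell$ satisfies*

$$v(R,t_0)\ge c\,\omega(R)\ \text{ for large }R,\qquad v(R,t)\le Ct^C\omega(R)\ \text{ for }R\ge3,\ t\ge1.\tag{4}$$

*If $\delta(x)\to\infty$ as $|x|\to\infty$, then $\omega\equiv1$ and $1\in\mathcal H_K$. Otherwise $\nu\ge1$ and $1\notin\mathcal H_K$.*

The first alternative is Hörmander's hypoellipticity condition [8] for the equations of $V$. In that case the offset is not identifiable, so suppose $1\notin\mathcal H_K$.

The centered kernel $\bar K$ of [19] has feature map $K_x-\int K_u\,d\rho_X(u)$. Thus $f\mapsto f-\int f\,d\rho_X$ is an isometry of $\mathcal H_K$ onto $\mathcal H_{\bar K}$. The source condition of [19] with $r=\frac12$ and radius $B>0$ therefore reads

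$$f_\rho=f+b_\rho,\qquad \|f\|_K\le B,\quad b_\rho\in\mathbb R.\tag{5}$$

Fix $M>0$. Let $\mathcal P$ be the set of measures with marginal $\rho_X$ that satisfy (5) and $|y|\le M$. Define

$$\mathcal R_N(\lambda)=\sup_{\rho\in\mathcal P}\mathbb E(b_{D,\lambda}-b_\rho)^2,\qquad \mathcal R_N^*=\inf_{\tilde b}\sup_{\rho\in\mathcal P}\mathbb E(\tilde b-b_\rho)^2,$$

where the infimum runs over all estimators.

We call $V$ *regular at infinity* if it is the common zero set of real polynomials $p_1,\dots,p_{d-k}$, $1\le k\le d$, with the following property. The cone $\mathcal C$ of common real zeros of their leading homogeneous parts is not $\{0\}$, and the gradients of these parts are linearly independent on $\mathcal C\setminus\{0\}$. We then put

$$\Theta=\operatorname{vol}_k(\mathcal C\cap\mathbb B(0,1)).$$

The independence holds for generic polynomials of given degrees. The case $k=d$, with no equations, is that of a set with nonempty interior.

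**Theorem 2.2.** *Assume (2) and $1\notin\mathcal H_K$. Let $\lambda=N^{-\tau+o(1)}$ with $0<\tau\le1$ and $N\lambda\to\infty$.*

*(i) With $R_N=\sqrt{\log N/\log\log N}$, we have*
$$\mathcal R_N^*\asymp\mathcal R_N(\lambda)\asymp\frac1{\omega(R_N)}.$$

*(ii) If $V$ is regular at infinity, then*
$$\mathcal R_N^*\sim\frac{B^2}{\Theta}\Big(\frac{2\pi\log\log N}{\log N}\Big)^{k/2},\qquad \mathcal R_N(\lambda)\sim\tau^{-k/2}\,\mathcal R_N^*.$$
*In particular, (1) with $\lambda=(\log N)/N$ is asymptotically minimax, including the constant.*

The convergence is logarithmic even for very simple fixed targets.

**Corollary 2.3.** *In the setting of Theorem 2.2 (ii), let $\tau<1$, $|y|\le M$ and $f_\rho=b_\rho+\sum_{j=1}^Jc_jK_{u_j}$ with $u_j\in X$. Then, in probability,*
$$\Theta\Big(\frac{\tau\log N}{2\pi\log\log N}\Big)^{k/2}(b_{D,\lambda}-b_\rho)\longrightarrow\sum_{j=1}^Jc_j.$$

**Remark:** If $X$ has nonempty interior, then
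$$\mathcal R_N^*\sim B^2\,\Gamma(\tfrac d2+1)\Big(\frac{2\log\log N}{\log N}\Big)^{d/2}.$$
This is independent of the size and shape of $X$, the design, the bandwidth and $M$, and the rate improves with the dimension. A segment has $\Theta=2$ and an arc of a hyperbola has $\Theta=4$. So the arc has asymptotically half the risk of the segment, however short and flat it is. By contrast, [19, Theorem 2.2] bounds the expected $L^2_{\rho_X}$ error of $f_{D,\lambda}+b_{D,\lambda}$ by $O(N^{-\tau/2})$ for $\lambda=N^{-\tau}$ and any $\frac12<\tau<1$.

**Remark:** If $V$ is the zero set of one polynomial $p$, then by [9, Lemma 11.1.4], $\omega(R)$ is comparable to the volume of $\{|x|\le R:|p|\le T\sum_{\alpha\ne0}|\partial^\alpha p|\}$ for large fixed $T$. This gives the following examples.

| $X$ is a patch of | $\omega(R)$ | order of $\mathcal R_N^*$ |
|---|---|---|
| a hyperboloid in $\mathbb R^3$ | $R^2$ | $\log\log N/\log N$ |
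| an elliptic paraboloid in $\mathbb R^3$ | $R^{3/2}$ | $(\log\log N/\log N)^{3/4}$ |
| a circular cylinder in $\mathbb R^3$ | $R$ | $(\log\log N/\log N)^{1/2}$ |
| the plane oval $x_1^2+x_2^2+\varepsilon x_1^2x_2^2=1$, $\varepsilon>0$ | $R$ | $(\log\log N/\log N)^{1/2}$ |
| a circle or an ellipsoid | $1$ | offset not identifiable |

## 3 Gaussian kernels on algebraic sets

Write points of $\mathbb C^d$ as $z=x+\mathrm i\eta$, and let $z\cdot z=\sum_jz_j^2$. For functions and $(0,1)$-forms on $\mathbb C^d$ put

$$\|f\|^2=\pi^{-d}\int_{\mathbb C^d}|f(z)|^2e^{-2|\eta|^2}\,dx\,d\eta.$$

By [16], the Gaussian space $\mathcal H$ on $\mathbb R^d$ consists of the entire functions of finite norm that are real on $\mathbb R^d$. They satisfy $|f(z)|\le\|f\|e^{|\eta|^2}$. The space $\mathcal H_K$ is the restriction of $\mathcal H$ to $X$, with the quotient norm.

Replacing an entire function $f$ by $\frac12(f(z)+\overline{f(\bar z)})$ does not increase its norm or change its real values on $X$. We may therefore use complex-valued functions in our constructions.

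Let $\|\cdot\|_X$ be the supremum norm on $X$, and define

$$\Lambda(\epsilon)=\min\{\|f\|^2:\ f\in\mathcal H,\ \|f-1\|_X\le\epsilon\},\qquad r_\epsilon=\Big(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{1/2}.$$

The following theorem is proved in Sections 5 and 6. Of Proposition 2.1, its proof uses only (4).

**Theorem 3.1.** *As $\epsilon\downarrow0$, we have*

*(i) $\Lambda(\epsilon)\asymp\omega(r_\epsilon)$;*

*(ii) $\Lambda(\epsilon)\sim(2\pi)^{-k/2}\,\Theta\,r_\epsilon^k$ if $V$ is regular at infinity.*

*Proof of Proposition 2.1.* We use two facts about globally subanalytic functions.

First, the volume of a semialgebraic family of bounded sets is a polynomial in subanalytic functions of the parameters and in logarithms of positive ones [5]. This applies to $v$.

Second, given finitely many subanalytic functions of $(t,R)$, there is a region $\Omega=\{t\ge C,\ R\ge t^C\}$ on which each is either zero or of the form $\pm t^\alpha R^\beta U(t,R)$. Here $\alpha,\beta$ are rational and $U\asymp1$ is subanalytic. This follows from the preparation theorem [4, Theorem 2.4 and Remark 2.5] and the Puiseux expansion in $t$.

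Since $\log U$ is subanalytic, two applications of the second fact give a finite sum

$$v(R,t)=\sum_{(j,l)}\pm\,t^{\alpha_{jl}}R^{\beta_{jl}}(\log t)^j(\log R)^l\,U_{jl}(t,R)\quad\text{on }\Omega,\qquad U_{jl}\asymp1.$$

Take the term for which $(\beta_{jl},l,\alpha_{jl},j)$ is lexicographically largest, and let $(\nu,\ell)$ be its first two entries. For a large fixed $t_0$, this term is at least twice as large in modulus as the sum of the other terms with $(\beta_{jl},l)=(\nu,\ell)$. The remaining terms are $o(\omega(R))$. Hence $v(R,t_0)\asymp\omega(R)$, and $\nu\ge0$ because $v$ is nondecreasing in $R$.

The expansion also gives the upper bound in (4) on $\Omega$. For $R\le t^C$ the bound follows from $v\le CR^d$, and for $t\le C$ from monotonicity in $t$.

If $\delta\to\infty$, then $v(\cdot,t_0)$ is bounded and $\omega\equiv1$. By Theorem 3.1 (i), $\Lambda$ is bounded, and a weak limit of its minimizers equals one on $X$.

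Otherwise some semialgebraic set $\{\delta\le t\}$ is unbounded, and so meets every large sphere about the origin. Then $v(R,t+1)\ge cR$ and $\nu\ge1$. Thus $\Lambda(\epsilon)\to\infty$, which excludes $1\in\mathcal H_K$. □

## 4 Preliminary lemmas

We use standard facts on algebraic sets from [3]. Let $Y$ be an irreducible component of $V$ of dimension $s\ge1$. Its cone at infinity $Y_\infty$ is an algebraic cone of dimension $s$ that contains all limit points of $Y/R$ as $R\to\infty$. Choose a linear map $\Pi:\mathbb C^d\to\mathbb C^s$ with $Y_\infty\cap\ker\Pi=\{0\}$. Then $|z|\le C(1+|\Pi z|)$ on $Y$, and $\Pi|_Y$ is a finite branched covering.

**Lemma 4.1.** *There is $C>1$ with the following property. For every polynomial $q$ of degree at most $n$, where $n\ge1$, there is $x^*\in X$ such that*
$$|q(z)|\le\big(C(1+|z|)\big)^n|q(u)|\qquad\text{for all }z\in V,\ u\in X\cap\mathbb B(x^*,C^{-n}).$$

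*Proof.* Let $Y$ be as above. The semialgebraic set $X\cap Y$ is Zariski dense in $Y$, so it has real dimension $s$ [2, Section 2.8]. It therefore contains a real analytic $s$-manifold that avoids the singular locus of $V$. Complexifying a parametrization, we obtain a compact set $E_Y\subset X$ that is the image of a real ball under a holomorphic chart of $V$. In particular, $E_Y$ is not pluripolar in $Y$.

Sadullaev's theorem [15] states that for a nonpluripolar compact subset $E_Y$ of an irreducible algebraic set $Y$, and any compact $F\subset Y$, one has $\max_F|q|\le C_F^n\max_{E_Y}|q|$.

The function $U(w)=\max\{\log|q(z)|:z\in Y,\ \Pi z=w\}$ is plurisubharmonic on $\mathbb C^s$ and is at most $n\log^+|w|+O(1)$. Hence $U(w)\le\max_{|w'|\le1}U(w')+n\log^+|w|$. Taking $F=Y\cap\{|\Pi z|\le1\}$ gives
$$|q(z)|\le\big(C(1+|z|)\big)^n\max_{E_Y}|q|,\qquad z\in Y.$$
A zero-dimensional component is a point of $X$, and the same bound holds with $E_Y=Y$.

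Let $x^*$ maximize $|q|$ on $\bigcup_YE_Y$. Cauchy's estimates in the charts give $|q(u)-q(x^*)|\le C^n|q(x^*)|\,|u-x^*|$ for $u\in V$ within a fixed distance of $x^*$. After enlarging $C$, we have $|q(u)|\ge\frac12|q(x^*)|$ whenever $|u-x^*|\le C^{-n}$. The lemma follows. □

Let $f\in\mathcal H$, and let $q_n$ be the Taylor polynomial of degree $n$ of $f-1$ at the origin. Cauchy's estimates on the ball of radius $\sqrt n$ give

$$|f(z)-1-q_n(z)|\le(1+\|f\|)\big(e|z|/\sqrt n\big)^n,\qquad|z|\le\sqrt n/2.\tag{6}$$

The next lemma is the key step. It shows that closeness to one on $X$ spreads along $V$ to radius $\sqrt n$, with no constant depending on $X$.

**Lemma 4.2.** *Let $f_n\in\mathcal H$ satisfy $\|f_n\|\le n^d$ and $\|f_n-1\|_X\le n^{-n/2}$ along a sequence $n\to\infty$. For every $\theta<1$,*
$$\sup\big\{|f_n(z)-1|\,e^{-|\eta|^2}:\ z\in V,\ |z|\le\theta\sqrt n\big\}\longrightarrow0.$$

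*Proof.* By (6), $\|q_n\|_X\le(C/\sqrt n)^n$. Lemma 4.1 and (6) then give a constant $C_1\ge1$ with

$$|f_n(z)-1|\le\big(C_1(1+|z|)/\sqrt n\big)^n,\qquad z\in V,\ |z|\le\sqrt n/2.\tag{7}$$

This proves the assertion for $|z|\le\sqrt n/(2C_1)$. If the lemma fails, then along a subsequence the quantity is bounded away from zero at points $\sqrt n\,w_n$ of one component $Y$, where $w_n\to w_0$ and $0<|w_0|<1$.

Consider the plurisubharmonic functions
$$U_n(w)=\frac1n\log\big|e^{z\cdot z/2}(f_n(z)-1)\big|,\qquad z=\sqrt n\,w.$$
They satisfy $U_n(w)\le|w|^2/2+o(1)$ uniformly. Fix $\gamma\in(0,1)$, and choose $0<\varrho<\min\{\frac12,|w_0|\}$ with $C_1\varrho^{1-\gamma}\le1$. Let $S=\{\varrho\le|w|\le1\}$ and
$$\Gamma_n=(Y/\sqrt n)\cap\Pi^{-1}(\mathbb C\,\Pi w_n).$$
This algebraic set is cut from $Y/\sqrt n$ by $s-1$ equations, so it has no isolated points.

All limit points of the sets $\Gamma_n$ lie in $Y_\infty\cap\Pi^{-1}(\mathbb C\,\Pi w_0)$. This cone meets the hyperplane $\ker\Pi$ of $\Pi^{-1}(\mathbb C\,\Pi w_0)$ only at zero, so it is a finite union of complex lines. These lines are disjoint in $S$. Hence, for large $n$, the part $\Gamma_n'$ of $\Gamma_n\cap S$ near the line $\mathbb Cw_0$ is open and closed in $\Gamma_n\cap S$ and contains $w_n$. On $\Gamma'_n$, the linear form $\phi(w)=w\cdot\bar w_0/|w_0|$ satisfies $|\phi(w)|=|w|+o(1)$.

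Apply the maximum principle on $\Gamma_n'$ to $U_n-\gamma\log|\phi|$. On $|w|=1$ this function is at most $\frac12+o(1)$. On $|w|=\varrho$, by (7), it is at most
$$\tfrac12\varrho^2+\log(C_1\varrho^{1-\gamma})+o(1)\le\tfrac12+o(1).$$
Letting $n\to\infty$ and then $\gamma\uparrow1$, we obtain
$$\limsup_n\big(U_n(w_n)-\tfrac12|w_n|^2\big)\le\tfrac12\big(1-|w_0|^2+\log|w_0|^2\big)<0.$$
But $U_n(w)-\frac12|w|^2=\frac1n\log(|f_n(z)-1|e^{-|\eta|^2})$. This contradicts the choice of $w_n$. □

**Lemma 4.3.** *Assume (2). For large $N$, with probability at least $1-e^{-\sqrt N}$, every $f\in\mathcal H_K$ satisfies*
$$\|f-1\|_X\le N^{o(1)}\|f-1\|_{\mathbf x}+(1+\|f\|_K)/N,$$
*where the factor $N^{o(1)}$ is deterministic.*

*Proof.* Let $n=\lceil4\log N/\log\log N\rceil$ and $t=C^{-n}=N^{-o(1)}$, with $C$ from Lemma 4.1. Take a $t/2$-net of $X$ with $O(t^{-d})$ points. By (2) and Chernoff's bound, with the stated probability each ball of radius $t/2$ about a net point contains at least $\frac12c_0(t/2)^aN=N^{1-o(1)}$ sample points. The same then holds for every $\mathbb B(x^*,t)$ with $x^*\in X$.

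On this event, Lemma 4.1 gives $\|q\|_X\le N^{o(1)}\|q\|_{\mathbf x}$ for all $q$ of degree at most $n$. Apply this to $q_n$, formed from the least-norm extension of $f$. The remainder in (6) is at most $(1+\|f\|_K)N^{-2+o(1)}$ on $X$. □

For a polynomial $q$ of degree $L\ge1$ with complex zero set $Z(q)$, define the following variant of Hörmander's weight [9]:
$$\tilde q(z)^2=\sum_\alpha\frac{(2L)^{|\alpha|}}{\alpha!}|\partial^\alpha q(z)|^2.$$
Fix a smooth $\chi_q:\mathbb C^d\to[0,1]$ with bounded gradient that equals one where $\operatorname{dist}(z,Z(q))\le1$ and vanishes where $\operatorname{dist}(z,Z(q))\ge2$.

**Lemma 4.4.** *(i) If $\operatorname{dist}(z,Z(q))\ge1$, then $\tilde q(z)\le C|q(z)|$.*

*(ii) Let $h$ be entire and $g$ smooth. There is an entire $f$ with $f=h$ on $Z(q)$ and*
$$\|f\|\le\|h+qg\|+2\|\tilde q\,\bar\partial g\|.$$

*Proof.* Factoring $q$ on complex lines through $z$ shows that $|q|\le2^L|q(z)|$ on $\mathbb B(z,1)$. Cauchy's estimates give (i).

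For (ii), write $\tilde q=|Q|$, where $Q=\big((2L)^{|\alpha|/2}\partial^\alpha q/\sqrt{\alpha!}\big)_\alpha$ is holomorphic and nowhere zero. We have
$$\sum_j|\partial_jQ|^2=\sum_\alpha\frac{|\alpha|}{2L}|Q_\alpha|^2\le\tfrac12|Q|^2.$$
So the Levi form of $\log|Q|^2$ is at most $\frac12I$, and that of $\varphi=2|\eta|^2-\log\tilde q^2$ is at least $\frac12I$.

For such a weight, Hörmander's estimate [10, Lemma 4.4.1] gives $g_0$ with $\bar\partial g_0=\bar\partial g$ and $\int|g_0|^2e^{-\varphi}\le4\int|\bar\partial g|^2e^{-\varphi}$, whenever the right side is finite. Take $f=h+q(g-g_0)$ and use $|q|\le\tilde q$. □

Finally we need an entire cutoff. Let $F_m(t)=e^{-t}\sum_{j=0}^mt^j/j!$ be the Poisson distribution function.

**Lemma 4.5.** *Fix $\theta\in(0,1)$. For small $\epsilon$ there are $h\in\mathcal H$ and $R\sim r_\epsilon/\theta$ such that:*

*(i) $\|h-1\|_X\le\epsilon$;*

*(ii) $|h(z)|\le e^{\theta^2|\eta|^2}$ everywhere, and $|h(z)|\le e^{\theta^2|\eta|^2-\theta^2|x|^2/8}$ for $|x|\ge2R$;*

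*(iii) as $\epsilon\downarrow0$, $h(Ru+\mathrm i\eta)$ tends to $1$ for $|u|<1$ and to $0$ for $|u|>1$, locally uniformly in $(u,\eta)$.*

*Proof.* Let $t_X=1+\max_X|x|^2$, and let $m$ be the least integer with $t_X^{m+1}/(m+1)!\le\epsilon$. Stirling's formula gives $2m\sim r_\epsilon^2$. Put
$$h(z)=F_m(\theta^2z\cdot z/2),\qquad R=\sqrt{2m}/\theta.$$
Part (i) follows from $0\le1-F_m(t)\le t^{m+1}/(m+1)!$ for $t\ge0$. Termwise estimation gives
$$|h(z)|\le e^{\theta^2|\eta|^2}F_m\big(m|z|^2/R^2\big),\qquad|1-h(z)|\le e^{\theta^2|\eta|^2}\Big(1-F_m\big(m|z|^2/R^2\big)\Big).$$
Now (ii) follows from $F_m(t)\le\min\{1,2^me^{-t/2}\}$, and (iii) from the law of large numbers for Poisson variables. □

## 5 Error analysis on a general semialgebraic set

### 5.1 Bounding the cost of a constant

*Proof of Theorem 3.1 (i).* For the upper bound, take $h$ and $R$ from Lemma 4.5 with $\theta=\frac12$. If $V=\mathbb C^d$, then $\|h\|^2\le CR^d$, as required.

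Otherwise we use Lech's theorem [12]. It states that every polynomial ideal with zero set $V$ contains a polynomial $q$ such that $\operatorname{dist}(x,Z(q))\ge c\operatorname{dist}(x,V)$ for all real $x$. Apply Lemma 4.4 to this $q$ with $g=h(\chi_q-1)/q$. Then $h+qg=h\chi_q$ and $\bar\partial g=h\,\bar\partial\chi_q/q$. We obtain $f$ with $f=h$ on $X$ and
$$\|f\|^2\le C\int_{\operatorname{dist}(z,Z(q))\le2}|h|^2e^{-2|\eta|^2}\,dx\,d\eta.$$
On the domain of integration, $\delta(x)\le C(1+|\eta|)$. By Lemma 4.5 (ii) and (4),
$$\Lambda(\epsilon)\le C\int_{\mathbb R^d}\big[v\big(2R,C(1+|\eta|)\big)+1\big]e^{-3|\eta|^2/2}\,d\eta\le C\omega(r_\epsilon).$$

For the lower bound, let $f$ attain $\Lambda(\epsilon)$, and let $n$ be the largest integer with $n^{-n/2}\ge\epsilon$. Then $n\sim r_\epsilon^2$ and $\|f\|^2\le Cn^{d/2}$, so Lemma 4.2 applies.

For small $\epsilon$, every real $u$ with $|u|\le\sqrt n/2$ and $\delta(u)\le t_0$ is therefore within $t_0$ of a point of $V$ where $|f|\ge\frac12$. By the mean value inequality, the integral of $|f|^2e^{-2|\eta|^2}$ over the complex ball $\mathbb B(u,t_0+1)$ is at least $c$. Integrating in $u$ gives
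$$\|f\|^2\ge c\,v(\sqrt n/2,t_0)\ge c\,\omega(r_\epsilon).\qquad\square$$

### 5.2 Bounding the error of the offset

Let $g_\lambda=\Phi\sum_iw_iK_{x_i}$ be the minimizer in (3), with $\lambda$ as in Theorem 2.2. Testing (3) with the minimizer for $\Lambda(\sqrt\lambda)$ gives $\Phi\le\Lambda(\sqrt\lambda)+1=N^{o(1)}$. Also $\|g_\lambda\|_K^2\le\Phi$ and $\|g_\lambda-1\|_{\mathbf x}^2\le\lambda\Phi$.

By Lemma 4.3, there is thus a deterministic $\epsilon_N=N^{-\tau/2+o(1)}$ such that, with probability at least $1-e^{-\sqrt N}$,

$$\|g_\lambda-1\|_X\le\epsilon_N,\qquad\Lambda(\epsilon_N)\le\Phi\le\Lambda(\sqrt\lambda)+1.\tag{8}$$

For every sample and $\lambda\le1$, the definition of $\mathbf w$ and the bound $\|\mathbb K\|_2\le N$ give

$$\mathbf w^\top\mathbf 1=1,\qquad\mathbf w^\top\mathbb K\mathbf w+N\lambda|\mathbf w|^2=1/\Phi\le2.\tag{9}$$

**Proposition 5.1.** *Under the assumptions of Theorem 2.2,*
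$$\frac{(1-o(1))B^2}{\Lambda(\sqrt\lambda/\log N)}\le\mathcal R_N(\lambda)\le\frac{(1+o(1))B^2}{\Lambda(\epsilon_N)},\qquad\mathcal R_N^*\ge\frac{(1-o(1))B^2}{\Lambda(N^{-1/2}/\log N)}.$$

*Proof.* Under (5), the conditional bias of $b_{D,\lambda}$ is $\langle f,\sum_iw_iK_{x_i}\rangle_K$, and its conditional variance is at most $M^2|\mathbf w|^2$. Once $N\lambda\ge M^2/B^2$, (9) gives
$$\mathbb E\big[(b_{D,\lambda}-b_\rho)^2\mid\mathbf x\big]\le B^2\mathbf w^\top\mathbb K\mathbf w+M^2|\mathbf w|^2\le B^2/\Phi.$$
The upper bound follows from (8), since the exceptional event contributes at most $2B^2e^{-\sqrt N}$.

For the lower bounds, let $f_\epsilon$ attain $\Lambda(\epsilon)$ and put $\beta=B/\sqrt{\Lambda(\epsilon)}$. Let $\rho_\pm$ have marginal $\rho_X$, responses in $\{-M,M\}$, and regression functions $\pm\beta(1-f_\epsilon)$. These functions are bounded by $\beta\epsilon$. For small $\epsilon$, both measures lie in $\mathcal P$ and have offsets $\pm\beta$.

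First take $\epsilon=\sqrt\lambda/\log N$. Under $\rho_+$, (9) gives
$$\big|\mathbb E[b_{D,\lambda}\mid\mathbf x]\big|\le|\mathbf w|\sqrt N\beta\epsilon\le\sqrt2\,\beta/\log N.$$
The squared bias is therefore at least $(1-o(1))\beta^2$.

Next take $\epsilon=N^{-1/2}/\log N$. The Kullback–Leibler divergence between the two sample laws is at most $CN\beta^2\epsilon^2\to0$, so their total variation distance tends to zero. Every $\tilde b$ satisfies $(\tilde b-\beta)^2+(\tilde b+\beta)^2\ge2\beta^2$. Integrating against the minimum of the two laws gives $\mathcal R_N^*\ge(1-o(1))\beta^2$. □

*Proof of Theorem 2.2 (i).* If $\epsilon=N^{-\tau/2+o(1)}$, then $r_\epsilon\sim\sqrt\tau\,R_N$. Combine Proposition 5.1, Theorem 3.1 (i) and the inequality $\mathcal R_N^*\le\mathcal R_N(\lambda)$. □

## 6 Error analysis when $V$ is regular at infinity

The cutoff $\chi_q$ of Section 5 loses a constant factor. To remove the loss, we replace it near the real points of $V$ by a Gaussian in the normal directions.

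Let $\Sigma=V\cap\mathbb R^d$ and $d_j=\deg p_j$. As $R\to\infty$, the polynomials $R^{-d_j}p_j(R\,\cdot)$ converge to their leading parts. By the implicit function theorem, $\Sigma/R$ converges smoothly, with multiplicity one, to $\mathcal C$ on compact subsets of $\mathbb R^d\setminus\{0\}$.

Thus $\Sigma$ is a $k$-manifold outside a ball. On balls of fixed radius about $u\in\Sigma$, it is $C^2$-close to its tangent plane as $|u|\to\infty$. Let $\mu$ be the $k$-dimensional volume on this outer part. It is uniformly bounded on unit balls, and summing over dyadic shells gives

$$\mu(\mathbb B(0,R))\sim\Theta R^k,\qquad\operatorname{vol}\{|x|\le R:\operatorname{dist}(x,\Sigma)\le t\}\le Ct^{2d}R^k\quad(t,R\ge1).\tag{10}$$

Let $P_u$ denote the orthogonal projection onto the normal space of $\Sigma$ at $u$.

**Lemma 6.1.** *Let $k<d$. There are polynomials $q$ and $\Delta$, with $q=0$ on $V$, such that:*

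*(i) as $|u|\to\infty$ in $\Sigma$, uniformly for $\zeta$ in bounded subsets of $\mathbb C^d$,*
$$\Delta(u+\zeta)/\Delta(u)\to1,\qquad q(u+\zeta)/\Delta(u)=\zeta\cdot P_u\zeta+o(1);$$

*(ii) $\operatorname{dist}(x,\Sigma)\le C\big(1+\operatorname{dist}(x,Z(q))\big)$ for all $x\in\mathbb R^d$.*

*Proof.* Let $J$ be the Jacobian matrix of $\mathbf p=(p_1,\dots,p_{d-k})^\top$. Put $s=2\max_jd_j$ and $L=s+\sum_j(d_j-1)$, and define
$$\Delta=(z\cdot z)^s\det(JJ^\top),\qquad q=(z\cdot z)^s\,\mathbf p^\top\operatorname{adj}(JJ^\top)\,\mathbf p+\sum_jp_j^4\,(z\cdot z)^{L+1-2d_j}.$$
Their degrees are at most $2L$ and $2L+2$.

For large real $x$ in a small conic neighborhood of $\mathcal C$, the matrix with rows $|x|^{1-d_j}\nabla p_j(x)$ has singular values bounded above and below. Hence $\Delta(x)\asymp|x|^{2L}$ there. For $u\in\Sigma$ we have
$$p_j(u+\zeta)=\nabla p_j(u)\cdot\zeta+O(|u|^{d_j-2}),$$
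and the last sum in $q$ is $O(|u|^{2L-2})$. Since $P_u=J^\top(JJ^\top)^{-1}J$ at $u$, part (i) follows.

For (ii), it suffices to consider large $x$. Put $r=\operatorname{dist}(x,\Sigma)\le2|x|$. Both parts of $q(x)$ are nonnegative. In the conic neighborhood, the implicit function theorem gives $r\le C\sum_j|p_j(x)||x|^{1-d_j}$, so the first part is at least $cr^2|x|^{2L}$. Outside it, the second part is at least $c|x|^{2L+2}$. In both cases $q(x)\ge cr^2|x|^{2L}$.

The gradient of $q$ vanishes on $\Sigma$, so $|\nabla q|\le Cr|x|^{2L}$ on the complex ball $\mathbb B(x,r)$. Hence $\operatorname{dist}(x,Z(q))\ge cr$. □

*Proof of Theorem 3.1 (ii).* Fix $\theta\in(0,1)$.

*Lower bound.* Take $f$ and $n$ as in the lower bound of Section 5.1. Let $\mu_n$ be the restriction of $\mu$ to $\mathbb B(0,\theta\sqrt n)$. By Lemma 4.2 and the reproducing property,
$$(1-o(1))\mu_n(\mathbb R^d)\le\int f\,d\mu_n\le\|f\|\Big(\iint K\,d\mu_n\,d\mu_n\Big)^{1/2}.$$
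The integral $\int K(u,x)\,d\mu(x)$ is bounded, and it tends to $(2\pi)^{k/2}$ as $|u|\to\infty$ in $\Sigma$. With (10), this gives
$$\Lambda(\epsilon)\ge(1-o(1))(2\pi)^{-k/2}\,\Theta\,(\theta r_\epsilon)^k.$$
Now let $\theta\uparrow1$.

*Upper bound.* Take $h$ and $R$ from Lemma 4.5. If $k=d$, dominated convergence gives $\|h\|^2\sim(2\pi)^{-d/2}\Theta R^d$, and we let $\theta\uparrow1$.

Suppose $k<d$. Take $q,\Delta$ from Lemma 6.1 and write $\chi=\chi_q$. Fix $T\ge2$. Below, $c$ and $C$ do not depend on $T$, while $o(1)$ and $O(1)$ terms may.

Remove a large ball from $\Sigma$ to obtain $\Sigma_T$ such that $\Delta\ne0$ within distance $T+2$ of $\Sigma_T$. Let $\psi:\mathbb C^d\to[0,1]$ be smooth with $|\nabla\psi|\le C$, equal to one within distance $T$ of $\Sigma_T$ and to zero beyond distance $T+1$. Put
$$E=e^{-q/(2\Delta)},\qquad g=h\Big[\psi\,\frac{E-1}q+(1-\psi)\frac{\chi-1}q\Big].$$
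Then $g$ is smooth, and
$$h+qg=h\big[\psi E+(1-\psi)\chi\big],\qquad\bar\partial g=\frac hq\big[(E-\chi)\bar\partial\psi+(1-\psi)\bar\partial\chi\big].$$
By Lemma 4.4,

$$\sqrt{\Lambda(\epsilon)}\le\|h\psi E\|+C\|h\,\mathbf 1_{S_T}\|+2\big\|h(E-\chi)(\tilde q/q)\,\bar\partial\psi\big\|=:J_1+CJ_2+2J_3,\tag{11}$$

where $S_T=\{z:\operatorname{dist}(z,Z(q))\le2,\ \operatorname{dist}(z,\Sigma_T)\ge T\}$. Any fixed bounded set contributes $O(1)$ to these norms as $\epsilon\downarrow0$, so we consider only large $z$.

Each large $z$ in the support of $\psi$ can be written uniquely as $z=u+\xi+\mathrm i\eta$, with $u\in\Sigma$, $\xi$ real and normal at $u$, and $|\xi|^2+|\eta|^2\le(T+1)^2$. The volume element is $(1+o(1))\,d\mu(u)\,d\xi\,d\eta$ as $|u|\to\infty$. By Lemma 6.1 (i),

$$|E|^2e^{-2|\eta|^2}=\exp\big(-|\xi|^2-|P_u\eta|^2-2|\eta-P_u\eta|^2+o(1)\big).\tag{12}$$

By Lemma 4.5 (ii), (iii) and (10),

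$$\int\sup_{|\zeta|\le T+1}|h(u+\zeta)|^2\,d\mu(u)\sim\Theta R^k.\tag{13}$$

For $J_1$, we integrate (12) in $(\xi,\eta)$ and use (13) to obtain
$$\limsup_{\epsilon\downarrow0}R^{-k}J_1^2\le\Theta\,\pi^{-d}\,\pi^{d-k}(\pi/2)^{k/2}=(2\pi)^{-k/2}\Theta.$$

For $J_2$, Lemma 6.1 (ii) gives $\operatorname{dist}(x,\Sigma)\le C(1+|\eta|)$ on $S_T$. Large points of $S_T$ therefore have $|\eta|\ge cT-1$. By Lemma 4.5 (ii) and (10),
$$\limsup_{\epsilon\downarrow0}R^{-k}J_2^2\le C\int_{|\eta|\ge cT-1}(1+|\eta|)^{2d}e^{-2(1-\theta^2)|\eta|^2}\,d\eta.$$

For $J_3$, we claim that at large points of the support of $\nabla\psi$,
$$|E-\chi|\,\tilde q/|q|\le CT^2(|E|+\chi).$$
Where $\operatorname{dist}(z,Z(q))\ge1$, this follows from Lemma 4.4 (i). Elsewhere $\chi=1$ and $|E-1|\le|q/\Delta|\max\{1,|E|\}$, while $\tilde q\le CT^2|\Delta|$ by Lemma 6.1 (i) and Cauchy's estimates. This proves the claim.

At these points $|\xi|^2+|\eta|^2\ge T^2$, and $\chi(z)\ne0$ implies $z\in S_T$. With (12), this gives $(|E|+\chi)^2e^{-2|\eta|^2}\le Ce^{-cT^2}$. Hence, by (13),
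$$\limsup_{\epsilon\downarrow0}R^{-k}J_3^2\le CT^{2d+4}e^{-cT^2}.$$

Insert the three bounds into (11) and let $T\to\infty$. We obtain $\limsup R^{-k}\Lambda(\epsilon)\le(2\pi)^{-k/2}\Theta$. Since $R\sim r_\epsilon/\theta$, letting $\theta\uparrow1$ completes the proof. □

*Proof of Theorem 2.2 (ii).* By Theorem 3.1 (ii),
$$\Lambda\big(N^{-\tau/2+o(1)}\big)\sim\Theta\Big(\frac{\tau R_N^2}{2\pi}\Big)^{k/2}.\tag{14}$$
Proposition 5.1 now gives the asymptotics of $\mathcal R_N(\lambda)$ and the lower bound for $\mathcal R_N^*$. The choice $\lambda=(\log N)/N$ gives the matching upper bound. □

*Proof of Corollary 2.3.* By (3) and (9),
$$\Phi\,(b_{D,\lambda}-b_\rho)=\sum_jc_j\,g_\lambda(u_j)+\Phi\sum_iw_i\big(y_i-f_\rho(x_i)\big).$$
The first sum tends to $\sum_jc_j$ in probability by (8). The second has conditional mean zero and conditional variance at most $M^2\Phi/(N\lambda)\le N^{\tau-1+o(1)}\to0$. Finally, (8) and (14) give the asymptotics of $\Phi$. □

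## 7 Conclusions and discussions

We have determined how well the offset can be learned with a Gaussian kernel. The two parts $f_{D,\lambda}$ and $b_{D,\lambda}$ of the estimator converge only logarithmically, and their errors cancel in the sum studied in [19]. No other algorithm has a better rate. The reason is geometric: a function of moderate norm that the sample cannot distinguish from one must stay close to one along the Zariski closure of $X$, near the real space, out to radius about $R_N$. Its squared norm pays for the volume of that region.

Several questions remain. Without regularity at infinity we have the exact order of the risk but not its constant, the elliptic paraboloid being one example. When $1\in\mathcal H_K$, a natural substitute for $b_\rho$ is the minimizer of $\|f_\rho-b\|_K$, and we have not determined the rate at which it can be learned. It would also be interesting to treat the unpenalized finite-dimensional spaces proposed in [19], for which $\Lambda$ would have to be replaced by a quadratic form.
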